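# FINITE FAMILIES OF STRONG FENCHEL DUALS

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal's strong Fenchel duals close the duality gap in the minimization of $f-g$, with $f$ convex and $g$ concave on $R^n$. They form an infinite family, from which a member is selected by inspecting both domains. We ask how small such a family can be. The duals considered are *separated* ($f$ and $g$ are transformed independently) and *tame* (semialgebraic data have semialgebraic, or o-minimal, transforms).

We construct $2n+1$ such duals, with $2n$ variables each, such that for every feasible pair one of them is strong. Conversely, if a finite family of such duals contains a gap-free member for every feasible pair, then its members have at least $n(n+1)/2$ variables in total. This bound is sharp, and it assumes neither dual attainment nor weak duality. For closed functions we prove the bound $n(n-1)/2$.

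## 1. Introduction

Let $f$ be a proper convex and $g$ a proper concave function on $R^n$, with intersecting domains. Fenchel's dual of the problem $\inf(f-g)$ has $n$ variables, and each of its two terms is computed from one function alone. Its value may be too small.

Ben-Tal [2] removed the gap by computing the conjugates over suitable subsets of the domains. There are still $n$ variables, but the subsets depend on both domains. His result thus supplies an infinite family of duals, together with a rule for choosing one of them.

We determine how far this family can be reduced. For separated tame duals, defined in section 2, the answer has two parts.

**(A)** A family of $2n+1$ duals in $2n$ variables suffices. All that must be known jointly about the two domains is one integer between $0$ and $2n$.

**(B)** If duals with $N_1,\dots,N_q$ variables include a gap-free one for every pair $(f,g)$, then, however that member is selected,

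$$N_1+\dots+N_q\ \ge\ \frac{n(n+1)}2 .$$

Thus a choice among duals allows the variables to be spread over many small problems, but their total cannot fall below $n(n+1)/2$. For fixed $C\ge2$, the least number of duals with at most $Cn$ variables each is of order $n$. Equivalently, the selection requires $\log_2 n+O(1)$ bits.

Restriction to faces was developed by Borwein and Wolkowicz [3]. Scott [9] gives a two-function version based on the minimal faces used below. The duals of Ramana [7] and of Liu and Pataki [5] incorporate the reduction steps as additional variables, as do lexicographic multipliers [6]. Waggoner [11] shows that the related extended linear functions on $R^n$ take quadratically many parameters to identify. These works construct or count particular dual objects. We know of no earlier bound for arbitrary finite families of duals.

Two ideas in our proof have precedents. One is Abelson's use of mixed second derivatives to bound information transfer [1]. The other is the "mind change" argument for the Boolean hierarchy [4].

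Statement (A) is proved in section 3. Section 4 constructs test problems, from which (B) is derived in section 5. Section 6 shows that (B) is sharp. It also determines, for domains with nested faces, the order of the tradeoff between the number of duals and their size.

Terminology follows Rockafellar [8]. We write

- $\operatorname{ri}S$ for the relative interior of $S$,
- $\delta(\cdot|S)$ for the indicator function of $S$,
- $|x|$ for the Euclidean norm,
- $x_{<d}$ for $(x_1,\dots,x_{d-1})$.

## 2. Separated duals

Let $\Phi$ be the set of pairs $(f,g)$, with $f$ proper convex and $g$ proper concave on $R^n$, whose domains $A_1$ and $A_2$ satisfy $A=A_1\cap A_2\ne\emptyset$. For $B\subset R^n$ put

$$f^*_B(x^*)=\sup_{x\in B}\{\langle x^*,x\rangle-f(x)\},\qquad g^*_B(x^*)=\inf_{x\in B}\{\langle x^*,x\rangle-g(x)\}.$$

**Ben-Tal's Theorem** [2, Propositions 1 and 2]. *Let $B_1,B_2$ be convex sets with $A\subset B_i\subset A_i$. Then*

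$$\sup\,(g^*_{B_2}-f^*_{B_1})\le\inf\,(f-g).$$

*If $\operatorname{ri}B_1\cap\operatorname{ri}B_2\neq\emptyset$, equality holds, and the supremum is attained when finite.*

A *separated dual* $\mathcal D$ with $N$ variables consists of two transformations $f\mapsto f^\sharp$ and $g\mapsto g^\flat$, where $f^\sharp,g^\flat:R^N\to[-\infty,\infty]$. Its value is

$$\operatorname{val}\mathcal D(f,g)=\sup\{\beta-\alpha:\ y\in R^N,\ \alpha,\beta\in R,\ f^\sharp(y)\le\alpha,\ \beta\le g^\flat(y)\}.$$

This is the supremum of $g^\flat-f^\sharp$. Only shared variables are counted, since a variable belonging to one function alone can be absorbed in its transform.

We call $\mathcal D$ *exact* for $(f,g)$ if its value is $\inf(f-g)$, and *strong* if in addition this value is attained when finite. A family of duals is *complete* for a class of pairs if every pair in the class has an exact member. The other members may give values that are too large or too small.

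Some regularity is needed before variables can be counted, because a bijection $R^N\to R$ would reduce any dual to one variable. Fix an o-minimal structure on the real field, and call its sets and maps *definable*. The reader may take this to mean semialgebraic. A separated dual is *tame* if $(t,y)\mapsto f_t^\sharp(y)$ and $(t,y)\mapsto g_t^\flat(y)$ are definable whenever $(f_t)$ and $(g_t)$ are semialgebraic families. Transforms built from semialgebraic conditions, suprema and infima are tame.

**Example 1.** For each affine set $V$, the transforms $f^*_V$ and $g^*_V$ form a tame separated dual with $n$ variables. These duals form a complete family for $\Phi$, since one may select $V=\operatorname{aff}A$ [2, Corollary 2].

We use the following standard facts about definable sets [10, Chapters 3, 4, 6, 7].

**(T1)** The dimension of a finite union is the largest dimension of its parts. Definable maps do not raise dimension. A subset of $R^m$ of dimension $m$ has interior points.

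**(T2)** If $S\subset R^a\times R^b$ has fibers $S_y\subset R^a$, the sets $Z_k=\{y:\dim S_y=k\}$ are definable, and $\dim S$ is the maximum of $k+\dim Z_k$ over the nonempty $Z_k$.

**(T3)** A definable family of nonempty sets has a definable selection.

**(T4)** If $\dim S=k\ge1$ and $\alpha$ is a definable map on $S$, there is a definable $C^1$ embedding $\iota$ of an open ball of $R^k$ into $S$ with $\alpha\circ\iota$ continuous.

**(T5)** If $S\neq\emptyset$, then $\dim(\operatorname{cl}S\setminus S)<\dim S$.

By cell decomposition, a definable set of dimension $N\ge1$ injects definably into $R^N$. The variable of a dual with $N$ variables may therefore range over any such set.

## 3. A complete family of $2n+1$ duals

For $a\in A_1$, let $F(a)$ be the unique face of $A_1$ with $a$ in its relative interior [8, Theorem 18.2]. Define $G(a)$ for $A_2$ in the same way, and put

$$h(A_1,A_2)=\max_{a\in A}\,\{\dim F(a)+\dim G(a)\}.$$

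For $h=0,\dots,2n$, let $\mathcal D_h$ have the variable $y=(a,x^*,k)\in R^n\times R^n\times\{0,\dots,n\}$ and the transforms

$$f^\sharp(y)=\begin{cases}f^*_{F(a)}(x^*)&a\in A_1,\ \dim F(a)=k,\\ +\infty&\text{otherwise,}\end{cases}$$

$$g^\flat(y)=\begin{cases}g^*_{G(a)}(x^*)&a\in A_2,\ \dim G(a)=h-k,\\ -\infty&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Each $\mathcal D_h$ is a tame separated dual with $2n$ variables. For every $(f,g)\in\Phi$, the member with $h=h(A_1,A_2)$ is strong.*

**Proof.** The variable ranges over a set of dimension $2n$. Tameness follows from (T2) and the formula

$$F(a)=\{x\in A_1:\ a+\lambda(a-x)\in A_1\text{ for some }\lambda>0\}.$$

Take $a^\circ\in\operatorname{ri}A$. By [8, Theorem 18.1], both $F(a^\circ)$ and $G(a^\circ)$ contain $A$, and

$$F(a)\subset F(a^\circ),\qquad G(a)\subset G(a^\circ)\qquad(a\in A).\tag{1}$$

A proper inclusion between faces lowers dimension [8, Corollary 18.1.3]. Hence $a\in A$ attains the maximum defining $h(A_1,A_2)$ exactly when both inclusions in (1) are equalities.

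For this $h$, the problem $\mathcal D_h$ therefore reduces to maximizing $g^*_{G(a^\circ)}-f^*_{F(a^\circ)}$. The relative interiors of these two faces share $a^\circ$, so Ben-Tal's Theorem applies. $\square$

## 4. The test problems

Identify $\Delta=(\Delta_0,\Delta')\in R\times R^{d-1}$ with the affine function $\Delta(z)=\Delta_0+\langle\Delta',z\rangle$. On the open cone $U_d=\{\Delta:\Delta_0+|\Delta'|>0\}$ define

$$\omega(\Delta)=\max_{|z|\le1}\,(1-|z|^2)\Delta(z),\qquad \Omega=\sqrt\omega .$$

**Lemma 1.** *The maximizer $z(\Delta)$ is unique and smooth on $U_d$. Moreover:*

*(a) The open cone $K_d=\{\Delta\in U_d:|z(\Delta)|^2<1/2\}$ contains every nonzero $\Delta$ with $\Delta_0\ge0$.*

*(b) For $\Delta\in U_d$, the form $\nabla^2\Omega(\Delta)$ is nondegenerate on every linear subspace containing $\Delta$.*

**Proof.** On $\{|z|<1,\ \Delta(z)>0\}$, the function $\log\Delta(z)+\log(1-|z|^2)$ has negative definite Hessian and tends to $-\infty$ at the boundary. Its maximizer is therefore unique and depends smoothly on $\Delta$. It satisfies

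$$\frac{\Delta'}{\Delta(z)}=\frac{2z}{1-|z|^2}.\tag{2}$$

Suppose $\Delta_0\ge0$ and $z\ne0$. Then $0<\langle\Delta',z\rangle\le\Delta(z)$, and the scalar product of (2) with $z$ gives $|z|^2\le1/3$. This proves (a).

The function $\omega$ is the restriction of a maximum of linear functions, so its Hessian is positive semidefinite. Its gradient is $(1-|z|^2)(1,z)$, where $z=z(\Delta)$. If $v^T\nabla^2\omega\,v=0$, then $\nabla^2\omega\,v=0$, so the derivative of $z(\Delta)$ along $v$ vanishes. Differentiating (2) gives $v'=\lambda\Delta'$ with $\lambda=v(z)/\Delta(z)$. The affine function $v-\lambda\Delta$ is then constant and vanishes at $z$. Hence $v=\lambda\Delta$.

Homogeneity gives $\nabla^2\omega\,\Delta=0$ and $\langle\nabla\omega,\Delta\rangle=\omega>0$. Also

$$\nabla^2\Omega=\frac{\nabla^2\omega}{2\Omega}-\frac{\nabla\omega\,\nabla\omega^T}{4\Omega^3}.$$

Let $v$ be in the kernel of this form restricted to a subspace containing $\Delta$. Pairing $v$ with $\Delta$ gives $\langle\nabla\omega,v\rangle=0$. Pairing $v$ with itself then gives $v^T\nabla^2\omega\,v=0$. Thus $v=\lambda\Delta$ with $\lambda\omega=0$, and $v=0$. $\square$

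Put $\varepsilon=1/(12n)$. Let $Q_d$ be the open ball of radius $\varepsilon$ about the origin of $R^d$, and let $T=Q_1\times\dots\times Q_n$. For $t=(t_1,\dots,t_n)\in T$ put

$$\ell^t_d(x)=x_d-t_d(x_{<d}),\qquad w_d(x)=1-|x_{<d}|^2 .$$

The *$t$-level* of $x$ is the largest $d$ with $\ell_d^t(x)\ne0$. It is $0$ if there is no such $d$. Let $L_t^+$ consist of the unique point of level $0$ and all points of any level $d\ge1$ with $\ell^t_d(x)>0$. Define $L_t^-$ with the opposite sign.

Let $B=\{x:|x|^2\le3/4\}$. For $x\in L_t^+\cap\operatorname{int}B$ of level $d$, set

$$f_t(x)=\begin{cases}2-3d-\sqrt{w_d(x)\,\ell_d^t(x)}&d\ge1,\\0&d=0.\end{cases}\tag{3}$$

Set $f_t=+\infty$ elsewhere, and let $g_t=-\delta(\cdot|L_t^-)$.

We say that a convex set has *nested faces* if its faces are totally ordered by inclusion.

**Lemma 2.** *The families $(f_t)$ and $(g_t)$ are semialgebraic. Their members are proper convex and proper concave, respectively, and their domains have nested faces. Suppose that $t,s\in T$ satisfy $t_e=s_e$ for all $e>d$, and that $\Delta=s_d-t_d\in K_d$. Then*

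$$\inf\,(f_t-g_s)=2-3d-\Omega(\Delta),\qquad 0<\Omega(\Delta)\le\tfrac12.\tag{4}$$

*There are also semialgebraic families of closed proper convex functions $\bar f_t$ and closed proper concave functions $\bar g_t$ on $R^{n+1}$ that satisfy (4).*

**Proof.** We begin with the closed functions, which iterate the expression $\min(1,\sqrt{xy})$ of [2, Example 1]. For $\tau\ge0$ define

$$r_{n+1}=0,\qquad r_i=\ell_i^t(x)+\sqrt{\tau r_{i+1}}\quad(i=n,\dots,1).$$

Let $C_t^+$ be the set of $(\tau,x)$ at which $r_n,\dots,r_1$ are successively nonnegative. The geometric mean is concave and nondecreasing. By descending induction, $C_t^+$ is closed and convex, and on it each $r_i$ is continuous, concave and nondecreasing in $\tau$. Increasing $\tau$ preserves membership in $C_t^+$.

Define $C_t^-$ using $-\ell_i^t$, and put $\bar g_t=-\delta(\cdot|C_t^-)$. On $C_t^+\cap(R\times B)$ put

$$\bar f_t=-\sum_{i=1}^n\Big[\min(1,\sqrt{\tau r_i})+\min(2,\sqrt{w_ir_i})\Big],$$

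and let $\bar f_t=+\infty$ elsewhere. This function is closed, convex and nonincreasing in $\tau$.

If $x$ has level $d\geq1$, then $r_i=0$ for $i>d$ and $r_d=\ell_d^t(x)$. If this number is positive, $r_i\to\infty$ as $\tau\to\infty$ for every $i<d$. Hence $C_t^\pm$ projects onto $L_t^\pm$.

On $B$ we have $1/4\le w_i\le1$ and $\ell_i^t<2$. So for $x\in L_t^+\cap B$ and all large $\tau$, the value $\bar f_t(\tau,x)$ is the right side of (3). Consequently $f_t=\inf_\tau\bar f_t$ on $\operatorname{int}B$, which proves that $f_t$ is convex.

If $|x_{<e}|\le1$, then $|t_e(x_{<e})|\le\sqrt2\,\varepsilon$. In particular, the point of level $0$ lies in $\operatorname{int}B$, so all these functions are proper.

In the domain of $f_t$ or $g_t$, the points of level at most $d$ form a face, whose relative interior consists of the points of level $d$. These relative interiors cover the domain. Hence there are no other nonempty faces, and the faces are nested.

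To prove (4), let $x\in L_t^+\cap L_s^-\cap B$. For $e>d$ the functions $\ell^t_e$ and $\ell_e^s$ coincide, so the opposite sign conditions force them to vanish at $x$. Then $\ell_d^s(x)\le0$, that is, $\ell_d^t(x)\le\Delta(x_{<d})$.

If $x$ has $t$-level $d$, the right side of (3) is therefore at least $2-3d-\Omega(\Delta)$. If its level is smaller, that expression exceeds $2-3d$.

Conversely, take $x_{<d}=z(\Delta)$, let $x_d$ increase to $s_d(x_{<d})$ while staying above $t_d(x_{<d})$, and put $x_e=t_e(x_{<e})$ for $e>d$. These points lie in $L_t^+\cap L_s^-$ and satisfy

$$|x|^2<\tfrac12+2n\varepsilon^2<\tfrac34 .$$

Their values tend to $2-3d-\Omega(\Delta)$. Taking $\tau$ large gives the same infimum for $\bar f_t-\bar g_s$. Finally, $\omega(\Delta)\le\sqrt2\,|\Delta|\le2\sqrt2\,\varepsilon<1/4$. $\square$

## 5. The lower bound

The proof goes through the levels $d=1,\dots,n$. Suppose that the dual solutions collected so far leave $k\ge1$ dimensions of $t_d$ undetermined. We then find problems on which all the duals already used give too large a value. A new dual must handle these problems, and it must supply $k$ further dimensions.

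The first lemma allows us to work with approximate dual solutions.

**Lemma 3.** *Let $P\subset R^k$ be an open ball and $Z$ a definable set. Let $(\eta,p)\mapsto y_\eta(p)$ be a definable map from $(0,\frac12)\times P$ to $Z$. If*

$$y_\eta(p)=y_\eta(\tilde p)\ \Longrightarrow\ |p-\tilde p|\le2\sqrt\eta,$$

*then $\dim Z\ge k$.*

**Proof.** For each $\eta$ and $y\in y_\eta(P)$, select definably a point $c(\eta,y)$ of the fiber $y_\eta^{-1}(y)$. The set $X$ of all points $(\eta,c(\eta,y))$ has dimension at most $1+\dim Z$. By hypothesis, $\operatorname{cl}X\setminus X$ contains $\{0\}\times P$. Thus (T5) gives $k<1+\dim Z$. $\square$

**Lemma 4.** *Let $1\le k\le d\le n$, and let $P\subset R^k$ be an open ball. Let $t,s:P\to T$ be definable maps such that $t_e=s_e$ is constant for each $e>d$, and $t_d=s_d=\iota$ is a $C^1$ embedding.*

*Suppose that a finite family of tame separated duals has an exact member for $(f_{t(p)},g_{s(p')})$ whenever $\iota(p')-\iota(p)\in K_d$. Then for some member, the set*

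$$Z=\{y:\ f^\sharp_{t(p)}(y)\le\alpha,\ \ g^\flat_{s(p')}(y)\ge\alpha+1-3d\ \text{ for some }p,p'\in P,\ \alpha\in R\}$$

*has dimension at least $k$.*

**Proof.** Write $\Delta=\iota(p')-\iota(p)$. Where $\Delta\in K_d$, the primal value is $V(p,p')=2-3d-\Omega(\Delta)$. Its matrix of mixed second derivatives is continuous and equals

$$H(p,p')=D\iota(p)^T\,\nabla^2\Omega(\Delta)\,D\iota(p').$$

Fix $p$ and choose $v\neq0$ so that $\xi=D\iota(p)v$ has $\xi_0\ge0$. Then $\xi\in K_d$ by Lemma 1(a). For $p'=p+\lambda v$ and $\lambda\downarrow0$ we have $\Delta/\lambda\to\xi$. Since $\Omega$ is homogeneous of degree $1/2$,

$$\lambda^{3/2}H(p,p+\lambda v)\to D\iota(p)^T\,\nabla^2\Omega(\xi)\,D\iota(p).$$

The limit is invertible by Lemma 1(b). So the pairs $(p,p')$ with $\Delta\in K_d$ and $H$ invertible form a nonempty open set.

The pairs for which a given member is exact form a definable set. By (T1), a single member is exact on a product of open balls $P_1\times P_2$ inside this open set. Let $(p_0,p_0')$ be its center and put $H_0=H(p_0,p_0')$. Shrink the balls so that $\|HH_0^{-1}-\mathrm{Id}\|\le1/2$ throughout.

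Put $\sigma(p)=p_0'+H_0^{-1}(p-p_0)$, and take an open ball $P_0\subset P_1$ about $p_0$ with $\sigma(P_0)\subset P_2$. For $p,\tilde p\in P_0$, integrating $H$ over the product of the segments $[\tilde p,p]$ and $[\sigma\tilde p,\sigma p]$ gives

$$V(p,\sigma p)+V(\tilde p,\sigma\tilde p)-V(p,\sigma\tilde p)-V(\tilde p,\sigma p)\ \ge\ \tfrac12|p-\tilde p|^2.\tag{5}$$

For $p\in P_0$ and $0<\eta<1/2$, exactness and (T3) give a definable choice of $y=y_\eta(p)$ and reals $\alpha,\beta$ with

$$f^\sharp_{t(p)}(y)\le\alpha,\qquad \beta\le g^\flat_{s(\sigma p)}(y),\qquad \beta-\alpha\ge V(p,\sigma p)-\eta .$$

By (4), $\beta-\alpha\ge1-3d$, so $y\in Z$.

Suppose that $y_\eta(\tilde p)=y_\eta(p)$, and let $\tilde\alpha,\tilde\beta$ be the reals chosen for $\tilde p$. Exactness for the two crossed pairs gives

$$\tilde\beta-\alpha\le V(p,\sigma\tilde p),\qquad \beta-\tilde\alpha\le V(\tilde p,\sigma p).$$

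Adding these shows that the left side of (5) is at most $2\eta$. Hence $|p-\tilde p|\le2\sqrt\eta$, and Lemma 3 applies. $\square$

**Theorem 2.** *Let $\mathcal D_1,\dots,\mathcal D_q$ be tame separated duals for functions on $R^n$, with $N_1,\dots,N_q$ variables.*

*(a) If the family is complete for $\Phi$, or only for the pairs in $\Phi$ whose domains have nested faces, then*

$$\sum_{i=1}^qN_i\ge\frac{n(n+1)}2 .$$

*(b) If it is complete for the pairs of closed functions in $\Phi$, then $\sum_iN_i\ge n(n-1)/2$.*

**Proof.** We prove (a) using only the semialgebraicity of the test families and formula (4). Part (b) then follows by using $\bar f_t,\bar g_t$, with $n-1$ in place of $n$. It is trivial for $n=1$.

Put $M_d=d(d+1)/2$. For $0\le d\le n$ and $u\in Q_{d+1}\times\dots\times Q_n$, let $T(u)$ be the set of $t\in T$ with $(t_{d+1},\dots,t_n)=u$.

For $I\subset\{1,\dots,q\}$, let $W_d(I,u)$ be the set of $y=(y_i)_{i\in I}\in\prod_{i\in I}R^{N_i}$ for which there exist $t,s\in T(u)$ and reals $\alpha_i$ with

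$$f_t^{\sharp i}(y_i)\le\alpha_i,\qquad g_s^{\flat i}(y_i)\ge\alpha_i+1-3d\qquad(i\in I).\tag{6}$$

Here the superscript $i$ denotes the transforms of $\mathcal D_i$. These sets are definable, uniformly in $u$. For $I=\emptyset$ the set is a single point.

We prove by induction on $d$ that

$$\text{for every }u\text{ there is an }I\text{ with }\dim W_d(I,u)\ge M_d.\tag{7}$$

The case $d=n$ gives $\sum_{i\in I}N_i\ge M_n$, which is the theorem. For $d=0$, take $I=\emptyset$.

Let $d\ge1$ and fix $u$. For every $a\in Q_d$, the induction hypothesis applies to $(a,u)$. By (T1), one set $I$ serves for a $d$-dimensional set of values of $a$. By (T2), the set

$$S=\{(a,y):\ a\in Q_d,\ y\in W_{d-1}(I,(a,u))\}$$

has dimension at least $M_{d-1}+d=M_d$. Applying (T2) to the other projection, we find $k$ such that $Z_k=\{y:\dim S_y=k\}$ is nonempty and

$$\dim Z_k+k\ge M_d.\tag{8}$$

If $k=0$, then (7) follows from $Z_0\subset W_d(I,u)$.

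Suppose $k\ge1$, and fix $y\in Z_k$. For $a\in S_y$, select definably $t,s\in T(a,u)$ and $(\alpha_i)$ satisfying (6) with $d-1$ in place of $d$. By (T4), we may restrict $a$ to the image of a definable $C^1$ embedding $\iota$ of an open ball $P\subset R^k$, on which each $\alpha_i$ varies by at most $1$. Regard $t,s,\alpha_i$ as functions of $p\in P$. For all $p,p'\in P$ and $i\in I$,

$$f^{\sharp i}_{t(p)}(y_i)\le\alpha_i(p),\qquad g^{\flat i}_{s(p')}(y_i)\ge\alpha_i(p')+4-3d\ge\alpha_i(p)+3-3d.\tag{9}$$

So every $\mathcal D_i$ with $i\in I$ has value at least $3-3d$ on $(f_{t(p)},g_{s(p')})$. When $\iota(p')-\iota(p)\in K_d$, the primal value is less than $2-3d$, by (4). For each such pair, the exact member must therefore lie outside $I$.

Apply Lemma 4 to the members outside $I$. It yields $j\notin I$ and a set $Z\subset R^{N_j}$ of dimension at least $k$. Each $y'\in Z$ comes with a pair $p,p'$, and (9) holds for that same pair. Therefore

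$$\{y\}\times Z\subset W_d(I\cup\{j\},u).$$

We have shown that for every $y\in Z_k$ there is $j\notin I$ for which the fiber of $W_d(I\cup\{j\},u)$ over $y$ has dimension at least $k$. For each $j$ this is a definable condition on $y$. By (T1), one index $j$ serves on a subset of $Z_k$ of full dimension. Now (T2) and (8) give

$$\dim W_d(I\cup\{j\},u)\ge\dim Z_k+k\ge M_d .$$

This proves (7). $\square$

**Corollary 2.1.** *For $N\ge2n$, let $q(n,N)$ be the least number of tame separated duals, with at most $N$ variables each, that form a complete family for $\Phi$. Then*

$$\frac{n(n+1)}{2N}\le q(n,N)\le2n+1 .$$

*In particular, $(n+1)/4\le q(n,2n)\le 2n+1$. For fixed $C\ge2$ and $2n\le N\le Cn$, we have $q(n,N)=\Theta(n)$. The last conclusion also holds when only closed functions are considered.*

**Proof.** Combine Theorems 1 and 2. $\square$

**Corollary 2.2.** *Let a finite family of tame separated duals be complete for $\Phi$. If every member satisfies weak duality on all of $\Phi$, then some member has at least $n(n+1)/2$ variables.*

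**Proof.** Let $N=\max N_i$, which is positive by Theorem 2. Merge the members into one dual whose variable ranges over the disjoint union of their spaces. It has $N$ variables, and its value is the largest of their values. By weak duality it is exact for every pair. Apply Theorem 2 to this dual. $\square$

Thus the saving in Theorem 1 depends on making the selection, just as Ben-Tal's duals depend on choosing admissible subsets.

## 6. Some related results

### Sharpness of the total

The following construction is facial reduction in lexicographic form (compare [3], [6], [11]). We include it to count its variables.

**Proposition 1.** *There is a tame separated dual with $n(n+1)/2$ variables that is strong for every pair in $\Phi$. Hence the bound in Theorem 2(a) cannot be raised.*

**Proof.** The variable consists of a chain of affine sets $R^n=V_n\supset\dots\supset V_d$, with $\dim V_e=e$, a choice of positive side of each $V_{e-1}$ in $V_e$, and a vector $x^*$ parallel to $V_d$. These objects form a semialgebraic set of dimension

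$$\max_{0\le d\le n}\Big(d+\sum_{e=d+1}^ne\Big)=\frac{n(n+1)}2 .$$

Put $f^\sharp=f^*_{V_d}(x^*)$ if $A_1\cap V_e$ lies on the closed positive side of $V_{e-1}$ for every $e>d$, and $f^\sharp=+\infty$ otherwise. Define $g^\flat$ using $g^*_{V_d}$, the negative sides, and the value $-\infty$. If both conditions hold, then $A\subset V_d$, and weak duality follows.

As long as $A_1\cap V_e$ and $A_2\cap V_e$ have disjoint relative interiors, choose $V_{e-1}$ to separate them in $V_e$ [8, Theorem 11.3]. When this process stops, Ben-Tal's Theorem applies. Projecting its multiplier onto the direction space of $V_d$ changes both conjugates by the same constant. $\square$

### The tradeoff for nested faces

**Theorem 3.** *Let $1\le q\le2n+1$. Consider the pairs in $\Phi$ whose domains have nested faces. Let $N$ be least such that at most $q$ tame separated duals, with at most $N$ variables each, are complete for this class. Then*

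$$\frac{n(n+1)}{2q}\le N\le2n\Big\lceil\frac{2n+1}q\Big\rceil .$$

*Thus $N=\Theta(n^2/q)$, uniformly in $q$.*

**Proof.** The lower bound is Theorem 2(a). For the upper bound put $w=\lceil(2n+1)/q\rceil$. We construct a dual for each $m=0,\dots,\lfloor2n/w\rfloor$, which makes at most $q$ duals. The variables are $a,x^*,u_1,\dots,u_{2w-2}\in R^n$ and $k\in\{0,\dots,n\}$, so they range over a set of dimension $2wn$.

Let $\hat F$ be the union of the faces of $A_1$ that contain $a$ and have dimension less than $\dim F(a)+w$. Define $\hat G$ likewise for $A_2$. When the faces are nested, both sets are faces. Put

$$\Lambda(x)=(\langle u_j,x-a\rangle)_{j=1}^{2w-2}.$$

Let $f^\sharp$ be the conjugate of $f$ over $\hat F\cap\{\Lambda=0\}$, evaluated at $x^*$, provided that $a\in A_1$, $\dim F(a)=k$, and $\Lambda$ is lexicographically nonnegative on $\hat F$. Otherwise let $f^\sharp=+\infty$.

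Let $g^\flat$ be the conjugate of $g$ over $\hat G\cap\{\Lambda=0\}$, evaluated at $x^*$, provided that $a\in A_2$, $\dim G(a)\ge wm-k$, and $\Lambda$ is lexicographically non-positive on $\hat G$. Otherwise let $g^\flat=-\infty$. These transforms are tame.

Select $m=\lfloor h(A_1,A_2)/w\rfloor$. For any feasible value of the variables,

$$h(A_1,A_2)-\dim F(a)-\dim G(a)<w.$$

By (1), $F(a^\circ)\subset\hat F$ and $G(a^\circ)\subset\hat G$. Thus $A\subset\hat F\cap\hat G\subset\{\Lambda=0\}$, and weak duality holds.

For equality take $a=a^\circ$ and start with the pair $\hat F,\hat G$. While the two relative interiors are disjoint, separate the sets properly and intersect both with the separating hyperplane, which passes through $a^\circ$. The new sets are faces containing $F(a^\circ)$ and $G(a^\circ)$, and the sum of their dimensions has dropped.

The process therefore ends within $2w-2$ steps. Use the successive normals as the $u_j$, padded with zeros, and apply Ben-Tal's Theorem. $\square$

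### Remarks

1. For arbitrary domains we have determined the order of the least size of the members when $q$ is bounded and when $q=2n+1$. We do not know whether the upper bound of Theorem 3 holds between these ranges without nested faces.

2. For closed functions, the least total number of variables lies between $n(n-1)/2$ and $n(n+1)/2$. Its exact value for arbitrary finite families is not determined here.
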